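\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}{Lemma}
\renewcommand{\theLem}{A.\arabic{Lem}}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{\bf Model-free order determination via data splitting:\\ finite-sample validity and sharp sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many observations are needed to show that a response depends on at least $k$ linear combinations of $p$ covariates? We construct a lower confidence bound for the structural dimension that is valid for every $n$ and $p$, every link, and every elliptical design with unknown location, scatter and radial law. For standard Gaussian covariates and any fixed link, the bound reaches $k$ when $n\gg p^{1-1/(2m_k)}$, and no valid procedure has nontrivial power when $n\ll p^{1-1/(2m_k)}$. The index $m_k\in\{1,2,\dots,\infty\}$ is computed from the inverse moments of the link, and every value occurs. The possible sample complexities are therefore exactly $p^{1/2},p^{3/4},p^{5/6},\dots$ and $p$. The coverage condition of sliced inverse regression characterizes the first of these. No sparsity, smoothness or coverage is assumed.
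\end{abstract}

\section{Introduction}

Sufficient dimension reduction describes the regression of a real response $Y$ on $X\in\R^p$ through a matrix $B$ with
\begin{equation}\label{sdr}
Y\ind X\mid B^\top X .
\end{equation}
The smallest possible number of columns of $B$ is the structural dimension $d$. Han, Guo and Zou (2022) select variables in this framework by transforming the response, splitting the sample and multiplying the estimates from the two halves. Their method avoids $d$, and they close by suggesting that it may also be useful for determining $d$. We show that transformations and splitting do solve this problem, and we find the sample size that the problem requires.

Order determination goes back to the chi-squared test of Li (1991). Later proposals include weighted chi-squared tests (Bura and Cook, 2001), information criteria (Zhu, Miao and Peng, 2006), the ladle and predictor augmentation estimators (Luo and Li, 2016, 2021) and bootstrap tests (Nordhausen, Oja and Tyler, 2022). They target the rank of a kernel matrix, which equals $d$ only under a coverage condition. Yu, Wang, Liu and Zou (2026) instead test a predictive order using flexible learners. The guarantees for these methods are asymptotic and rest on accurate estimation of the kernel or of a predictor. Without sparsity, sliced inverse regression (SIR) is consistent only when $n\gg p$ (Lin, Zhao and Liu, 2018).

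Some testing problems are known to be easier than estimation. About $\sqrt p$ observations suffice to detect a linear signal (Ingster, Tsybakov and Verzelen, 2010) or to test a halfspace (Balcan, Blais, Blum and Yang, 2012). Kong and Valiant (2018) estimate explained variance from $p^{1-1/j}$ observations, where $j$ is set by the accuracy with which an unknown covariance must be inverted. For multi-index models, Troiani et al.\ (2025) and Damian, Lee and Bruna (2025) show that directions are learned in stages, each conditional on earlier ones. Their results concern efficient recovery, with $n$ at least of order $p$. To our knowledge, the sample complexity of establishing $d\ge k$ for a general link was not known.

Our contributions are as follows. (1) We give a lower confidence bound for $d$ that is valid in finite samples for all elliptical designs, without moment conditions. (2) For every fixed link under the standard Gaussian design, this one procedure establishes $d\ge k$ once $n\gg p^{1-1/(2m_k)}$. When $m_k$ is finite, it counts directions that cannot yet be estimated. (3) We prove a matching information-theoretic lower bound for every link, including noiseless ones, with no logarithmic gap. The main difficulty lies here, because for $1<m_k<\infty$ both hypotheses are far from pure noise at the relevant sample sizes. We compare them through a truncated cluster expansion. (4) Under coverage, $n\gg\sqrt p$ suffices even when the covariance is unknown.

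Section 2 defines the problem and the index $m_k$. Section 3 gives the procedure, Section 4 the theorems and Section 5 examples. Section 6 discusses what remains open. All proofs are in the Appendix.

\medskip\noindent Notations. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm and $A^+$ for the pseudoinverse. A frame is a matrix with orthonormal columns. For a symmetric tensor $M$, $M[u_1,\dots,u_r]$ is its contraction with $u_1,\dots,u_r$. The Hermite tensors are $\He_r(x)=(-1)^re^{|x|^2/2}\nabla^re^{-|x|^2/2}$. Limits are taken as $p\to\infty$ with $n=n(p)$, and $a\ll b$ means $a/b\to0$. Constants $C$ do not depend on $n$, $p$ or $B$.

\section{Problem and model formulation}

We observe $2n$ independent copies of $(X,Y)$ and consider
\[
\mathbb H_{0k}: d<k\qquad\text{versus}\qquad \mathbb H_{1k}: d\ge k .
\]
A statistic $\widehat d$ is \emph{honest} at level $\alpha\in(0,1)$ over a class of designs if $\Pr(\widehat d>d)\le\alpha$ for every design in the class and every law of $Y$ given $X$. We seek lower bounds only, because an arbitrarily small change of the link can increase $d$.

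To measure power, fix a \emph{link}, that is, a Markov kernel $L(dy\mid t)$ from $\R^d$ to $\R$. Let $T\sim N(0,I_d)$ and $Y\mid T\sim L(\cdot\mid T)$, and suppose that this regression has structural dimension $d$. For a bounded response transformation $f$, put
\[
M_r(f)=\E\{f(Y)\He_r(T)\}.
\]
Define increasing subspaces of $\R^d$ by $\cS_0=\{0\}$ and
\begin{equation}\label{Sm}
\cS_m=\operatorname{span}\Big\{M_{r+1}(f)[u_1,\dots,u_r]:\ r\ge0,\ f\text{ bounded},\ u_i\in\cS_{l_i},\ \textstyle\sum_i l_i\le m-1\Big\}.
\end{equation}
Equivalently, $\cS_m$ is spanned by the vectors obtained by contracting the tensors $M_r(f)$ along rooted trees with at most $m$ vertices. The space $\cS_1=\operatorname{span}\{\E(Tf(Y))\}$ is the SIR space, so the usual coverage condition reads $\cS_1=\R^d$. Trees that are paths give the iterative Hessian transformations of Cook and Li (2002). For $1\le k\le d$, let
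\begin{equation}\label{mk}
m_k=\min\{m:\dim\cS_m\ge k\},\qquad n_k^*=p^{\,1-1/(2m_k)} .
\end{equation}
If $\cS_\infty=\bigcup_m\cS_m$ has dimension less than $k$, then $m_k=\infty$ and $n_k^*=p$.

Let $\mathcal F$ be the countable set of indicators $\mathbb I(y\le c)$ with $c$ rational. An integrable variable that is orthogonal to $f(Y)$ for all $f\in\mathcal F$ has conditional mean zero given $Y$. Hence the span of the tensors $M_r(f)$, and each $\cS_m$, is unchanged if we require $f\in\mathcal F$.

\section{Order determination via data splitting}

Split the data into halves $\cD_1$ and $\cD_2$ of size $n$. The first half proposes directions, and the second tests whether all of them are needed.

\subsection{Low-dimensional procedure}

Let $V_1,V_2$ be any $p\times k$ matrices independent of $\cD_2$, and put $V=(V_1,V_2)$ and $Z=V^\top X\in\R^{2k}$. Choose transformations $f_1,\dots,f_H$ bounded by one, set $f_0=1$, and choose a degree $R\ge0$. Let $\psi(y,z)$ be the vector of all products of some $f_h(y)$, $0\le h\le H$, with a monomial in $z$ of degree at most $R$. Denote its length by $N$.

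Let $\theta=(a,w,b,c)$, where $a,w\in\R^k$ and $b\in\R^{2k}$ are unit vectors and $c\in\R$. Define
\[
g_\theta=(a^\top V_1^\top X+w^\top V_2^\top X-c)\,\psi\big(Y,(I-bb^\top)Z\big),
\]
\[
Q=\inf_\theta\Big(\sum_{i\in\cD_2}g_{\theta i}\Big)^{\!\top}\Big(\sum_{i\in\cD_2}g_{\theta i}g_{\theta i}^\top\Big)^{\!+}\Big(\sum_{i\in\cD_2}g_{\theta i}\Big).
\]
We reject $\mathbb H_{0k}$ when
\begin{equation}\label{test}
Q>2N\log2+4\log(1/\alpha).
\end{equation}
Under $\mathbb H_{0k}$ and ellipticity, some $\theta$ makes $g_\theta$ exactly symmetric about zero. Calibrating a self-normalized statistic by sign symmetry is classical (Efron, 1969; Pinelis, 1994). The block $V_2$ will consist of nearly irrelevant directions, in the spirit of Luo and Li (2021). The constraint $|a|=|w|$ then prevents a symmetry of the link from being mistaken for a redundant direction.

\subsection{High-dimensional procedure}

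We use two kinds of configuration to choose a frame $V_1$ from $\cD_1$. In both, the transformations belong to $\mathcal F$, and $V_2$ is a uniformly random frame orthogonal to $V_1$.

\emph{Recursion.} A recipe is a sequence $(f_j,I_j)$, $j=1,\dots,k$, where $I_j$ is a possibly empty multiset of $r_j$ indices smaller than $j$. Divide $\cD_1$ into $k$ folds of size $\lfloor n/k\rfloor$ and compute successively
\begin{equation}\label{rec}
\widehat v_j=\text{average over fold $j$ of}\ \ f_j(Y)\,\He_{r_j+1}(X)[\widehat v_i:i\in I_j].
\end{equation}
Let $V_1$ be a frame whose span contains $\widehat v_1,\dots,\widehat v_k$, and take $H=k$ and $R=\max(1,r_1,\dots,r_k)$. For a fixed recipe this costs $O(np)$ operations.

\emph{Search.} Given $k$, $R\ge1$ and $f_1,\dots,f_H$, define for $p\times k$ frames $U$
\begin{equation}\label{J}
J(U)=\min_{|a|=1}\sum_{h=1}^H\sum_{r=1}^{R+1}\big|\E\{f_h(Y)\He_r(U^\top X)\}[a]\big|^2 .
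\end{equation}
Estimate each entry of each tensor in \eqref{J} by the median of $\lceil\sqrt{np}\,\rceil$ block means. Let $V_1$ maximize the resulting estimate of $J$ over a smallest $(p/n)$-net of frames. This step takes exponential time and is needed only when $m_k=\infty$.

\begin{algorithm}[Lower confidence bound for $d$]\label{alg}\mbox{}

\noindent\textbf{Step 1} (Initialization) Fix an enumeration of the countably many configurations, over all $k$.

\noindent\textbf{Step 2} (Directions) For each $j\le n$, compute $V$ from $\cD_1$ by configuration $j$. Skip the configuration if $p<2k$ or if a fold or block would be empty.

\noindent\textbf{Step 3} (Testing) Apply \eqref{test} on $\cD_2$ at level $\alpha/\{j(j+1)\}$.

\noindent\textbf{Step 4} (Output) Let $\widehat d$ be the largest $k$ for which $\mathbb H_{0k}$ is rejected, or $0$ if there is none.
\end{algorithm}

\section{Theoretical results}

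Validity needs one assumption.

\begin{assump}[Elliptical design]\label{ell}
$X=\mu+AX_0$, where $A$ is invertible and the law of $X_0$ is invariant under orthogonal maps. None of $\mu$, $A$ and the law of $X_0$ is known.
\end{assump}

\begin{The}[Finite-sample validity]\label{valid}
Under Assumption \ref{ell}, for every $n$, $p$ and law of $Y$ given $X$, the test \eqref{test} has level $\alpha$, however $V$ is chosen from $\cD_1$. Algorithm \ref{alg} satisfies $\Pr(\widehat d>d)\le\alpha$.
\end{The}

For power we embed a fixed link in $\R^p$.

\begin{assump}[Fixed link]\label{fix}
$X\sim N(0,I_p)$ and $Y\mid X\sim L(\cdot\mid B^\top X)$, where $B$ is a $p\times d$ frame and $L$ is a link as in Section 2 that does not depend on $p$.
\end{assump}

Write $P_{L,B}$ for the law of the sample, and $\bar P_L$ for its average over a uniformly distributed frame $B$.

\begin{The}[Sufficient sample size]\label{upper}
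Under Assumption \ref{fix}, let $1\le k\le d$. If $n\gg n_k^*$, then Algorithm \ref{alg} satisfies $\inf_BP_{L,B}(\widehat d\ge k)\to1$.
\end{The}

\begin{The}[Necessary sample size]\label{lower}
Under Assumption \ref{fix}, let $1\le k\le d$. There is a fixed kernel $L_0$ of structural dimension less than $k$ such that
\[
\|\bar P_L-\bar P_{L_0}\|_{\rm TV}\to0\qquad\text{whenever }n\ll n_k^* .
\]
Consequently, for such $n$, every $\widetilde d$ that is honest at level $\alpha$ for the single design $N(0,I_p)$ satisfies $\limsup\bar P_L(\widetilde d\ge k)\le\alpha$.
\end{The}

Together the theorems give the largest dimension that can be established with probability tending to one, uniformly in $B$:
\begin{center}
\begin{tabular}{lc}
\toprule
Sample size & Dimension\\
\midrule
$n\ll p^{1/2}$ & $0$\\
$p^{1-1/(2m)}\ll n\ll p^{1-1/(2m+2)}$, \ $m=1,2,\dots$ & $\dim\cS_m$\\
$n=p^{1-o(1)}$ and $n\ll p$ & $\dim\cS_\infty$\\
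$n\gg p$ & $d$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
The lower bound allows the procedure to know the design and both links. Algorithm \ref{alg} does not know the link and is honest over all elliptical designs, yet it needs the same order of sample size. The total variation statement also applies to point estimators: below $n_d^*$, no estimator of $d$ is consistent under both $\bar P_L$ and $\bar P_{L_0}$.
\end{remark}

\begin{remark}
When $n\ll p$, no direction can be estimated. Under $\bar P_L$, the projection of $B$ on the span of the observed covariates has expected squared norm $2nd/p$, and the rest of $B$ is uniformly oriented given the data. Thus $\E|B^\top\widehat v|^2\le Cn/p$ for any unit vector $\widehat v$ computed from the data.
\end{remark}

Han, Guo and Zou (2022) assume coverage and leave the covariance unknown. In that setting the product of two split estimates is enough.

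\begin{The}[Unknown covariance under coverage]\label{cover}
Let $k$ be fixed, $\|\mathrm{cov}(X)\|\le C$ and $|f_1|,\dots,|f_k|\le1$. Let $\sigma$ be the $k$th singular value of the $p\times k$ matrix $\Gamma=\mathrm{cov}\{X,(f_1(Y),\dots,f_k(Y))\}$. Let $V_1$ be a frame whose span contains the columns of the sample version $\widehat\Gamma$ from $\cD_1$, and take $V_2=0$, $H=k$ and $R=0$. If $n\sigma^2\gg\sqrt p$, then \eqref{test} rejects with probability tending to one.
\end{The}

\section{Examples}

All links below have $d=2$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Link & $\dim\cS_1$ & $m_2$ & $n_2^*$\\
\midrule
$Y=T_1+T_1T_2$ & 2 & 1 & $p^{1/2}$\\
$Y=\operatorname{sign}(T_1+T_1T_2)$ & 1 & 2 & $p^{3/4}$\\
$Y=\operatorname{sign}(T_1T_2)$ & 0 & $\infty$ & $p$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, $\E(TY)=(1,0)^\top$ and $\E(TY^2)=(0,2)^\top$, and both lie in $\cS_1$ by truncation. In the second, $\E(T_1Y)>0$, $\E(T_2Y)=0$ and $\E(T_1T_2Y)>0$. In the third, the symmetry $T\mapsto-T$ gives $\cS_1=\{0\}$, and hence $\cS_m=\{0\}$ for all $m$. A binary response always has $\dim\cS_1\le1$, so refuting a single-index model for it takes at least order $p^{3/4}$ observations.

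Every finite $m\ge2$ occurs. Choose $\phi$ with $|\phi|\le1$ whose first nonzero Hermite coefficient has degree $m-1$. Such a function exists because $\He_0,\dots,\He_{m-1}$ are linearly independent on $[0,1]$. Let $Y\in\{-1,1\}$ with
\[
\E(Y\mid T)=\{\sin T_1+\phi(T_1)\sin T_2\}/2 .
\]
Then $\cS_1$ is spanned by $e_1=(1,0)^\top$. For $f(y)=y$, the second coordinate of $M_{r+1}(f)[e_1,\dots,e_1]$ is a nonzero multiple of $\E\{\phi(T_1)\He_r(T_1)\}$. Hence $m_2=m$.

\section{Discussion}

For the standard Gaussian design, the spaces $\cS_m$ determine the sample complexity of order determination for every link. In particular, coverage holds exactly when the threshold for establishing the full dimension is $\sqrt p$.

Three questions remain. First, validity holds for all elliptical designs, but the sharp thresholds are proved for standardized Gaussian covariates. With an unknown covariance and $1<m_k<\infty$ the exponents may change. Second, the link is fixed, and we have not tracked how the constants depend on it. The enumeration in Algorithm \ref{alg} and the cutoff in \eqref{test} are conservative, and we report no numerical study. Third, when $m_k=\infty$ the search step is exponential. The results of Damian, Lee and Bruna (2025) suggest that some of these links need far more than $p$ observations in polynomial time.

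\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use three standard facts about Hermite tensors. Under Assumption \ref{fix},
\begin{equation}\label{herm}
\E\{f(Y)\He_r(X)\}=B^{\otimes r}M_r(f),\qquad \E\big(\He_r(X)[v_1,\dots,v_r]\big)^2\le r!\prod_i|v_i|^2 .
\end{equation}
Also, $\He_{r+1}(x)[e,v_1,\dots,v_r]=(e^\top x)\He_r(x)[v_1,\dots,v_r]$ when $e$ is orthogonal to every $v_i$. All stochastic orders below are uniform in $B$.

The first lemma reduces power to a lower bound on $J$.

\begin{Lem}[Power criterion]\label{power}
Fix $k$, $H$ and $R$, and let $\delta(\theta)=|\E(g_\theta\mid V)|$.

(i) Suppose that, given $V$, $Z$ is centered with bounded moments of order $2R+2$. If $n\to\infty$ and $\sqrt n\inf_\theta\delta(\theta)\to\infty$ in probability, then $Q\to\infty$ in probability.

(ii) Under Assumption \ref{fix}, let $R\ge1$ and let $V$ be as in Section 3.2. If $\min(n,p)J(V_1)\to\infty$ in probability, then $Q\to\infty$ in probability.
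\end{Lem}

\begin{proof}
(i) The quadratic form defining $Q$ is at least $|\sum_ig_{\theta i}|^2/\sum_i|g_{\theta i}|^2$. The coordinates of $g_\theta/(1+|c|)$ are linear combinations, with bounded coefficients, of finitely many products of some $f_h(Y)$ and a monomial in $Z$ of degree at most $R+1$. Hence, uniformly in $\theta$,
\[
\Big|\frac1n\sum_ig_{\theta i}\Big|\ge\delta(\theta)-(1+|c|)O_p(n^{-1/2}),\qquad \frac1n\sum_i|g_{\theta i}|^2\le(1+|c|)^2O_p(1).
\]
The constant coordinate of $\psi$ gives $|c|\le\delta(\theta)$. Thus $\delta/(1+|c|)\ge\delta/(1+\delta)$, which proves (i).

(ii) Given $V$, $Z\sim N(0,I_{2k})$. Put $\eta=\|B^\top V_2\|$, so that $\E\eta^2\le dk/(p-k)$. By (i) it suffices to show
\begin{equation}\label{Jdelta}
J(V_1)^{1/2}\le C\{\delta(\theta)+\eta\}\quad\text{for all }\theta .
\end{equation}
Since $J$ is bounded, we may assume $\delta=\delta(\theta)\le1$. Let $e=(a,w)\in\R^{2k}$. The constant and linear coordinates of $\psi$ with $h=0$ give $|c|\le\delta$ and $|(I-bb^\top)e|\le\delta$. Hence $\|bb^\top-ee^\top/2\|\le\delta$. The mean of $g_\theta$ is a polynomial with bounded coefficients in $c$ and $bb^\top$, so
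\[
\big|\E\{(e^\top Z)\,\psi(Y,(I-ee^\top/2)Z)\mid V\}\big|\le C\delta .
\]
For unit vectors $x_1,\dots,x_r\in\R^k$ with $r\le R$, set $\widetilde x_i=(x_i,-(a^\top x_i)w)$. These vectors are orthogonal to $e$. Therefore $\He_{r+1}(Z)[e,\widetilde x_1,\dots,\widetilde x_r]$ equals $e^\top Z$ times a polynomial in $(I-ee^\top/2)Z$ of degree $r$ with bounded coefficients. By \eqref{herm},
\[
\big|M_{r+1}(f_h)[B^\top Ve,B^\top V\widetilde x_1,\dots,B^\top V\widetilde x_r]\big|\le C\delta .
\]
The arguments differ from $B^\top V_1a,B^\top V_1x_1,\dots,B^\top V_1x_r$ by at most $\eta$. Letting the $x_i$ range over the standard basis proves \eqref{Jdelta}.
\end{proof}

To a recipe attach the vectors $u_j=M_{r_j+1}(f_j)[u_i:i\in I_j]$ and the weights $s_j=1+\sum_{i\in I_j}s_i$. Then $u_j\in\cS_{s_j}$.

\begin{Lem}[Recipes]\label{basis}
If $m_k<\infty$, some recipe of length $k$ has linearly independent vectors and weights at most $m_k$.
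\end{Lem}

\begin{proof}
Suppose we have a recipe whose vectors of weight at most $l$ form a basis of $\cS_l$ for every $l<m$. Expand the arguments in \eqref{Sm} in these bases. This shows that $\cS_m$ is spanned by vectors $M_{r+1}(f)[u_{i_1},\dots,u_{i_r}]$ with $f\in\mathcal F$ and $s_{i_1}+\dots+s_{i_r}\le m-1$. Append enough of them to complete a basis of $\cS_m$. They lie outside $\cS_{m-1}$, so they have weight $m$. Continue up to $m=m_k$ and keep the first $k$ entries.
\end{proof}

Let $\Pi$ be the orthogonal projection onto $\cS_m$, where $0\le m\le\infty$. Define the truncated link
\begin{equation}\label{trunc}
L_0(\cdot\mid t)=\E\,L\big(\cdot\mid\Pi t+(I-\Pi)\xi\big),\qquad\xi\sim N(0,I_d).
\end{equation}
Its structural dimension is at most $\dim\cS_m$, and its tensors are $M_r^0(f)=\Pi^{\otimes r}M_r(f)$. The next lemma accounts for the factor $2$ in the exponent in \eqref{mk}.

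\begin{Lem}[Matching of trees]\label{tree}
Let $m<\infty$ and take a tree with at most $2m+1$ vertices. At each vertex $a$ choose a bounded $f_a$, place either $M_{\deg a}(f_a)$ or $M^0_{\deg a}(f_a)$, and contract along all edges. The resulting number does not depend on which of the two tensors is placed at each vertex.
\end{Lem}

\begin{proof}
Root the tree at a centroid, so that each branch has at most $m$ vertices. We claim that a subtree of $l\le m$ vertices, consisting of a nonroot vertex and its descendants, evaluates to a vector of $\cS_l$ that does not depend on the choices. By induction its children supply such vectors $u_1,\dots,u_r$. Then $M_{r+1}(f)[u_1,\dots,u_r]\in\cS_l\subseteq\cS_m$, and so
\[
M^0_{r+1}(f)[u_1,\dots,u_r]=\Pi\, M_{r+1}(f)[\Pi u_1,\dots,\Pi u_r]=M_{r+1}(f)[u_1,\dots,u_r].
\]
At the root all arguments lie in $\cS_m$, where the two tensors agree.
\end{proof}

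\subsection*{Proof of Theorem \ref{valid}}

Condition on $V$ and let \eqref{sdr} hold with $B$ having fewer than $k$ columns. There are unit vectors $a,w$ with $B^\top AA^\top V_1a=0$ and $B^\top AA^\top V_2w=0$. Put $v=V_1a+V_2w$ and $c=v^\top\mu$. If $v=0$, then $g_\theta=0$ and $Q=0$.

Otherwise, reflect $X_0$ in the hyperplane orthogonal to $A^\top v$. This preserves the law of $X_0$ and fixes $B^\top X$, so it preserves the law of $(X,Y)$. It changes the sign of $v^\top X-c$ and moves $Z$ along $V^\top AA^\top v\ne0$. Let $b$ be the unit vector in this direction. Then $(I-bb^\top)Z$ is fixed, and $g_\theta$ has the same law as $-g_\theta$.

Let $P$ be the projection onto the column space of the $n\times N$ matrix with rows $g_{\theta i}^\top$. Then $Q\le|P\mathbf 1|^2$, and $|P\mathbf 1|^2$ has the law of $|Ps|^2$ for an independent vector $s$ of uniform signs. With $\xi\sim N(0,I_n)$ independent of everything else,
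\[
\E e^{|Ps|^2/4}=\E e^{s^\top P\xi/\sqrt2}\le\E e^{|P\xi|^2/4}\le2^{N/2}.
\]
Markov's inequality gives level $\alpha$. The claim for $\widehat d$ follows from $\sum_j1/\{j(j+1)\}=1$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{upper}}

Each configuration is eventually run, with a fixed cutoff. It therefore suffices to find one configuration, of order at least $k$, that satisfies Lemma \ref{power}(ii).

\emph{Case $m=m_k<\infty$.} Use the recipe of Lemma \ref{basis}, and let $\epsilon^2=\min(1,n/p)$. The condition $n\gg n_k^*$ gives $\min(n,p)\epsilon^{4m-2}\to\infty$. Multiplying the right side of \eqref{rec} by $\epsilon$ only rescales the $\widehat v_j$, so we may do so. We claim that then
\begin{equation}\label{overlap}
|\widehat v_j|=O_p(1),\qquad B^\top\widehat v_j=\epsilon^{s_j}\{u_j+o_p(1)\}.
\end{equation}
Assume this for smaller indices and condition on the earlier folds. By \eqref{herm}, the mean of $\widehat v_j$ is
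\[
\epsilon BM_{r_j+1}(f_j)[B^\top\widehat v_i:i\in I_j]=\epsilon^{s_j}B\{u_j+o_p(1)\},
\]
and its covariance matrix has operator norm $O_p(\epsilon^2/n)$. The fluctuation thus has norm $O_p(\epsilon\sqrt{p/n})=O_p(1)$. Its image under $B^\top$ is $O_p(\epsilon/\sqrt n)=o_p(\epsilon^{s_j})$, since $\sqrt n\,\epsilon^{m-1}\to\infty$. This proves \eqref{overlap}.

Define a $k\times k$ matrix by
\[
W_{jl}=\big\langle M_{r_j+1}(f_j)[B^\top\widehat v_i:i\in I_j],\,B^\top\widehat v_l\big\rangle=\epsilon^{s_j+s_l-1}\{u_j^\top u_l+o_p(1)\}.
\]
Thus $W=\epsilon^{-1}D\{G+o_p(1)\}D$, where $D=\operatorname{diag}(\epsilon^{s_j})$ and $G$ is the nonsingular Gram matrix of the $u_j$. With probability tending to one, the least singular value of $W$ is at least $\epsilon^{2m-1}/C$, and in particular $\widehat V=(\widehat v_1,\dots,\widehat v_k)$ has rank $k$.

Let $a$ attain the minimum in $J(V_1)$ and write $V_1a=\widehat Vx$, so that $|x|\ge1/\|\widehat V\|$. The entry $(Wx)_j$ is the contraction of $\E\{f_j(Y)\He_{r_j+1}(V_1^\top X)\mid V_1\}[a]$ with the vectors $V_1^\top\widehat v_i$, $i\in I_j$. Hence
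\[
\frac{\epsilon^{2m-1}}{C\|\widehat V\|}\le|Wx|\le O_p(1)\,J(V_1)^{1/2},
\]
and $\min(n,p)J(V_1)\to\infty$ in probability.

\emph{Case $m_k=\infty$.} Suppose a unit vector $a$ had $M_r(f)[a]=0$ for all $r\ge1$ and $f\in\mathcal F$. Then the Hermite expansion of every $\E\{f(Y)\mid T\}$ would be free of $a^\top T$, and the structural dimension would be less than $d$. So the kernels of the maps $a\mapsto M_r(f)[a]$ intersect in $\{0\}$, and finitely many of them already do. Thus some search configuration of order $d$ has $J(B)=J_0>0$, with $J_0$ free of $p$ and $B$.

The net has at most $(Cn/p)^{pd}$ points. Let $K=\lceil\sqrt{np}\,\rceil$. By \eqref{herm} and the inequalities of Chebyshev and Hoeffding, each median of means has error at most $C\sqrt{K/n}$, except with probability $e^{-K/8}$. Since $n\gg p$, we have $p\log(n/p)\ll K\ll n$, so all errors are $o_p(1)$ simultaneously. The function $J^{1/2}$ is Lipschitz in the tensors, and the tensors $(U^\top B)^{\otimes r}M_r(f_h)$ are Lipschitz in $U$. Hence $J(V_1)\ge J_0-o_p(1)$, and $\widehat d\ge d\ge k$ with probability tending to one. \hfill$\Box$

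\subsection*{Proof of Theorem \ref{lower}}

In this proof $n$ denotes the total sample size and $\mathbf X$ the $n\times p$ design matrix. Note that $n\ll p$. Define $L_0$ by \eqref{trunc} with $m=m_k-1$, or with $m=\infty$ if $m_k=\infty$, and write $L_1=L$. The structural dimension of $L_0$ is less than $k$. The second assertion of the theorem therefore follows from the first.

\medskip\noindent\textbf{Case $m<\infty$.} The expansion below is a truncated form of the tree expansion of Battle, Brydges and Federbush; see Brydges (1986). We derive what we need directly.

\emph{Step 1: reduction to a Gaussian field.} Given $\mathbf X$, the index matrix $\mathbf XB$ has the law of $(\mathbf X\mathbf X^\top/p)^{1/2}\sqrt p\,O$, where $O$ is an $n\times d$ corner of a Haar orthogonal matrix of order $p$. If $nd\ll p$, the total variation distance between $\sqrt p\,O$ and a matrix of independent standard normals tends to zero (Jiang and Ma, 2019). At a cost $o(1)$ under both links, we may therefore give the indices the conditional law
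\[
N\big(0,(I+\Delta)\otimes I_d\big),\qquad\Delta=\mathbf X\mathbf X^\top/p-I .
\]
The event $\mathcal E=\{\|\Delta\|\le1/10\}$ has probability tending to one. Each entry of $\Delta$ is a mean of $p$ independent centered variables, so $\E\Delta_{ij}^{2e}\le C_ep^{-e}$ for every integer $e\ge1$.

Fix $\mathbf X$ in $\mathcal E$. For symmetric $F$ with $\|F\|\le1/10$, let $\gamma_F$ be the law $N(0,(I/2+F)\otimes I_d)$ of $\zeta=(\zeta_1,\dots,\zeta_n)$. For $t\in[0,1]$ put $L_t=tL_1+(1-t)L_0$ and
\[
q_t(\cdot\mid z)=\E L_t(\cdot\mid z+\xi/\sqrt2),\qquad P_t=\int\bigotimes_{j=1}^nq_t(\cdot\mid\zeta_j)\,\gamma_\Delta(d\zeta),
\]
where $\xi\sim N(0,I_d)$. Then $P_1$ and $P_0$ are the laws of the responses given $\mathbf X$ under the two links. We will bound $\partial_tP_t$.

For $r\ge1$, we have $\nabla^rq_t(\cdot\mid z)=2^{r/2}\E\{\He_r(\xi)L_t(\cdot\mid z+\xi/\sqrt2)\}$. This signed measure has total mass zero. Its density with respect to $q_t(\cdot\mid z)$ is a conditional expectation of $2^{r/2}\He_r(\xi)$, so its $L^2$ norm is at most $C$, uniformly in $z$ and $t$. Let $\dot q=q_1-q_0$. Since $q_t\ge tq_1$ and $q_t\ge(1-t)q_0$, each $\nabla^r\dot q$ with $r\ge0$ has mass zero and a density with respect to $q_t$ of $L^2$ norm at most $C\{t(1-t)\}^{-1/2}$.

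\emph{Step 2: a class of terms and its bound.} Let $\mathbf i=(i_1,\dots,i_v)$ be a tuple of distinct indices. Call a symmetric matrix $F$ \emph{admissible} for $\mathbf i$ if $\|F\|\le\|\Delta\|$, $|F_{jl}|\le|\Delta_{jl}|$ for all $j,l$, and $F_{jl}=\Delta_{jl}$ whenever neither $j$ nor $l$ is in $\mathbf i$. Admissible matrices form a convex set, and they remain admissible when $\mathbf i$ is extended.

Let $\mathcal G$ be a connected multigraph on $\{1,\dots,v\}$ with $e$ edges, loops allowed. With $\nabla_j$ denoting the gradient in $\zeta_j$, define the signed measure
\[
\Phi_{\mathbf i,\mathcal G}(\zeta)=\prod_{(a,b)\in\mathcal G}(\nabla_{i_a}\!\cdot\nabla_{i_b})\Big\{\dot q(\cdot\mid\zeta_{i_1})\otimes\bigotimes_{j\ne i_1}q_t(\cdot\mid\zeta_j)\Big\}.
\]
A \emph{term of type $(v,e)$} is a sum over tuples
\[
\nu=\sum_{\mathbf i}c_{\mathbf i}\int\Phi_{\mathbf i,\mathcal G}\,d\gamma_{F_{\mathbf i}},\qquad|c_{\mathbf i}|\le\prod_{(a,b)\in\mathcal G}|\Delta_{i_ai_b}|,
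\]
in which each $F_{\mathbf i}$ is admissible for $\mathbf i$. We claim that every such term satisfies
\begin{equation}\label{term}
\E\big(\|\nu\|_{\rm TV}\,\mathbb I_{\mathcal E}\big)\le C\{t(1-t)\}^{-1/2}(n^v/p^e)^{1/2}.
\end{equation}

To prove this, let $\rho_{\mathbf i}=d\gamma_{F_{\mathbf i}}/d\gamma_\Delta$. The matrix $(I/2+\Delta)^{-1/2}(F_{\mathbf i}-\Delta)(I/2+\Delta)^{-1/2}$ has at most $2v$ nonzero eigenvalues $\lambda$, all with $|\lambda|\le1/2$. Hence
\[
\int\rho_{\mathbf i}^2\,d\gamma_\Delta=\prod_\lambda(1-\lambda^2)^{-d/2}\le C .
\]
Now $\nu$ is the $y$-marginal of the signed measure with density $\sum_{\mathbf i}c_{\mathbf i}\rho_{\mathbf i}(\zeta)\varphi_{\mathbf i}(\zeta,y)$ relative to the probability measure $\gamma_\Delta(d\zeta)\bigotimes_jq_t(dy_j\mid\zeta_j)$. Here $\varphi_{\mathbf i}$ is a contraction of $v$ of the densities from Step 1, one for each $y_{i_a}$.

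Vertex $1$ carries $\dot q$, and every other vertex carries a derivative because $\mathcal G$ is connected. Given $\zeta$, the $v$ factors are therefore independent and centered, and $\E(\varphi_{\mathbf i}^2\mid\zeta)\le C/\{t(1-t)\}$. It follows that tuples with different underlying sets give orthogonal summands. Only $v!$ tuples share a set, so
\[
\|\nu\|_{\rm TV}^2\le\frac{C}{t(1-t)}\sum_{\mathbf i}c_{\mathbf i}^2 .
\]
H\"older's inequality gives $\E(c_{\mathbf i}^2\,\mathbb I_{\mathcal E})\le Cp^{-e}$, and \eqref{term} follows.

\emph{Step 3: the expansion.} The derivative $\partial_tP_t$ is a term of type $(1,0)$. Consider any term of type $(v,v-1)$, so that $\mathcal G$ is a tree. For each tuple write $F=F_{\mathbf i}$. Let $F'$ be $F$ with the entries between $\mathbf i$ and its complement set to zero. Let $F''$ be $F'$ with the $\mathbf i\times\mathbf i$ block also set to zero. Neither operation increases the operator norm, so both matrices are admissible. We use the Gaussian interpolation formula
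\[
\int\Phi\,d\gamma_{F_1}-\int\Phi\,d\gamma_{F_0}=\frac12\sum_{j,l}(F_1-F_0)_{jl}\int_0^1\!\!\int\nabla_j\!\cdot\nabla_l\Phi\;d\gamma_{\tau F_1+(1-\tau)F_0}\,d\tau .
\]
It applies because $\Phi_{\mathbf i,\mathcal G}$, integrated against a bounded function of $y$, is smooth in $\zeta$ with bounded derivatives. The term splits into three parts.

(a) The difference between $F$ and $F'$ attaches a new index to one of the $v$ vertices. It is an average over $\tau$ of a sum of $v$ terms of type $(v+1,v)$.

(b) The difference between $F'$ and $F''$ adds an edge or a loop among the existing vertices. It is an average over $\tau$ of a sum of $v^2$ terms of type $(v,v)$.

(c) Under $\gamma_{F''}$, the $\zeta_{i_a}$ are independent $N(0,I_d/2)$ and independent of the other coordinates. Thus $\int\Phi_{\mathbf i,\mathcal G}\,d\gamma_{F''}$ is the product of a signed measure in $(y_{i_1},\dots,y_{i_v})$ and a probability measure in the other responses. Gaussian integration by parts gives
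\[
\E\int f(y)\,\nabla^rq_t(dy\mid\zeta_{i_a})=tM_r(f)+(1-t)M_r^0(f).
\]
So the integral of $\prod_af_a(y_{i_a})$ against the signed measure is a contraction along $\mathcal G$. It has $M-M^0$ at vertex $1$ and $tM+(1-t)M^0$ at every other vertex. By multilinearity and Lemma \ref{tree}, it vanishes when $v\le2m+1$. Product functions determine a signed measure, so part (c) is zero for these $v$.

Apply this splitting for $v=1,\dots,2m+1$. It expresses $\partial_tP_t$ as an average of sums of boundedly many terms, of types $(v,v)$ with $v\le2m+1$ and of type $(2m+2,2m+1)$. Integrating \eqref{term} over $t$ yields
\[
\E\big(\|P_1-P_0\|_{\rm TV}\,\mathbb I_{\mathcal E}\big)\le C\Big(\frac np\Big)^{1/2}+C\Big(\frac{n^{2m+2}}{p^{2m+1}}\Big)^{1/2}.
\]
Since $m+1=m_k$, the last term is $C(n/n_k^*)^{m_k}$, and the bound tends to zero.

\medskip\noindent\textbf{Case $m=\infty$.} Choose coordinates so that $T=(T_0,T_1)$, with $T_0$ the component in $\cS_\infty$ and $T_1\in\R^{d'}$. Split $B=(B_0,B_1)$ accordingly. The space $\cS_\infty$ is closed under the contractions in \eqref{Sm}, so $\E\{f(Y)\,T_1\otimes\He_r(T_0)\}=0$ for all $f$ and $r$. With $\widetilde Y=(Y,T_0)$, completeness of the Hermite polynomials gives $\E(T_1\mid\widetilde Y)=0$.

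Revealing $B_0$ can only increase the total variation distance. The data are then equivalent to $n$ copies of $(\widetilde X,\widetilde Y)$, where $\widetilde X\sim N(0,I_{p'})$ is the part of $X$ orthogonal to $B_0$ and $p'=p-d+d'$. Under $L$ we have $T_1=U^\top\widetilde X$ for a uniform frame $U$. Under $L_0$, $\widetilde X$ and $\widetilde Y$ are independent with the same marginals.

To obtain densities, first replace $T_1$ by $\rho U^\top\widetilde X+\sqrt{1-\rho^2}\,\xi$ with $\rho<1$. Let $\mu_r=\E\{\He_r(T_1)\mid\widetilde Y\}$. By Mehler's formula, the likelihood ratio of one observation is
\[
\ell_U=\sum_{r\ge0}\frac{\rho^r}{r!}\big\langle\mu_r,\He_r(U^\top\widetilde X)\big\rangle .
\]
Here $\mu_1=0$ and $\E|\mu_r|^2/r!\le\binom{d'+r-1}{r}$. For an independent frame $U'$, put $O=U^\top U'$ and $x=\|O\|$. Under $L_0$,
\[
0\le\E(\ell_U\ell_{U'}\mid U,U')\le(1-x)^{-d'}-d'x\le(1-x^2)^{-C}\le\det(I-O^\top O)^{-C}.
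\]
For $x\le1/2$, the third inequality holds because its left side is $1+O(x^2)$. For $x>1/2$, it follows from $(1-x)^{-1}\le(1-x^2)^{-4}$.

The determinant has Wilks' distribution. It is a product of $d'$ independent variables $\beta_j\sim\mathrm{Beta}(a_j,d'/2)$ with $a_j=(p'-d'-j+1)/2$. Since $n\ll p$,
\[
\E\beta_j^{-Cn}=\frac{\Gamma(a_j-Cn)\,\Gamma(a_j+d'/2)}{\Gamma(a_j)\,\Gamma(a_j+d'/2-Cn)}\to1 .
\]
The chi-squared divergence of the mixture from the null is at most $\E\det(I-O^\top O)^{-Cn}-1$. It therefore tends to zero, uniformly in $\rho$.

Finally, for fixed $n$ and $p'\ge n+d'$, the matrix with rows $\widetilde X_i^\top U$ has a Lebesgue density given the covariates. Its smoothed version converges to it in total variation as $\rho\uparrow1$. Hence the total variation bound also holds at $\rho=1$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{cover}}

Shifting $c$, we may assume $\E X=0$. Let $U$ be a frame spanning the columns of $\Gamma$. For every fixed unit vector $x\in\R^p$, we have $\E|(\widehat\Gamma-\Gamma)^\top x|^2\le C/n$. Hence
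\[
\|U^\top(\widehat\Gamma-\Gamma)\|=O_p(n^{-1/2})=o_p(\sigma),\qquad\|(I-UU^\top)\widehat\Gamma\|=O_p(\sqrt{p/n}).
\]
So $\widehat\Gamma$ has rank $k$ with probability tending to one, and every unit vector $v$ in its span satisfies
\[
|\Gamma^\top v|\ge\sigma|U^\top v|\ge\frac{\sigma\min(1,\sigma\sqrt{n/p})}{O_p(1)} .
\]
With $v=V_1a$ and $f=(f_1,\dots,f_k)^\top$, the mean of $g_\theta$ is $(-c,\ \Gamma^\top v-c\,\E f(Y))$. Thus $\delta(\theta)\ge|\Gamma^\top v|/C$, and
\[
\sqrt n\inf_\theta\delta(\theta)\ge\frac{\min(\sigma\sqrt n,\ n\sigma^2/\sqrt p)}{O_p(1)}\to\infty
\]
in probability. Lemma \ref{power}(i) completes the proof. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Balcan, M.-F., Blais, E., Blum, A. and Yang, L. (2012), ``Active property testing,'' \emph{IEEE Symposium on Foundations of Computer Science}.
\item Brydges, D. C. (1986), ``A short course on cluster expansions,'' in \emph{Critical Phenomena, Random Systems, Gauge Theories (Les Houches 1984)}, North-Holland.
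\item Bura, E. and Cook, R. D. (2001), ``Extending sliced inverse regression: the weighted chi-squared test,'' \emph{Journal of the American Statistical Association}, 96, 996--1003.
\item Cook, R. D. and Li, B. (2002), ``Dimension reduction for conditional mean in regression,'' \emph{The Annals of Statistics}, 30, 455--474.
\item Damian, A., Lee, J. D. and Bruna, J. (2025), ``The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models,'' arXiv preprint.
\item Efron, B. (1969), ``Student's $t$-test under symmetry conditions,'' \emph{Journal of the American Statistical Association}, 64, 1278--1302.
\item Han, Y., Guo, X. and Zou, C. (2022), ``Model-free controlled variable selection via data splitting,'' arXiv:2210.12382.
\item Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010), ``Detection boundary in sparse regression,'' \emph{Electronic Journal of Statistics}, 4, 1476--1526.
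\item Jiang, T. and Ma, Y. (2019), ``Distances between random orthogonal matrices and independent normals,'' \emph{Transactions of the American Mathematical Society}, 372, 1509--1553.
\item Kong, W. and Valiant, G. (2018), ``Estimating learnability in the sublinear data regime,'' \emph{Advances in Neural Information Processing Systems}, 31.
\item Li, K.-C. (1991), ``Sliced inverse regression for dimension reduction,'' \emph{Journal of the American Statistical Association}, 86, 316--327.
\item Lin, Q., Zhao, Z. and Liu, J. S. (2018), ``On consistency and sparsity for sliced inverse regression in high dimensions,'' \emph{The Annals of Statistics}, 46, 580--610.
\item Luo, W. and Li, B. (2016), ``Combining eigenvalues and variation of eigenvectors for order determination,'' \emph{Biometrika}, 103, 875--887.
\item Luo, W. and Li, B. (2021), ``On order determination by predictor augmentation,'' \emph{Biometrika}, 108, 557--574.
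\item Nordhausen, K., Oja, H. and Tyler, D. E. (2022), ``Asymptotic and bootstrap tests for subspace dimension,'' \emph{Journal of Multivariate Analysis}, 188, 104830.
\item Pinelis, I. (1994), ``Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition,'' \emph{The Annals of Statistics}, 22, 357--368.
\item Troiani, E., Dandi, Y., Defilippis, L., Zdeborov\'a, L., Loureiro, B. and Krzakala, F. (2025), ``Fundamental computational limits of weak learnability in high-dimensional multi-index models,'' \emph{International Conference on Artificial Intelligence and Statistics}.
\item Yu, Y., Wang, G., Liu, L. and Zou, C. (2026), ``Model-agnostic and uncertainty-aware dimensionality reduction in supervised learning,'' arXiv:2601.10357.
\item Zhu, L., Miao, B. and Peng, H. (2006), ``On sliced inverse regression with high-dimensional covariates,'' \emph{Journal of the American Statistical Association}, 101, 630--643.
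\end{list}

\end{document}
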